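# A SHORT PROOF OF THE ERROR BOUNDS FOR SOCIAL EFFECTS IN AN UNKNOWN NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note derives the rates of convergence and the computable confidence bounds for the network estimator of Gautier (2015) from one elementary argument. The difference between the true and the fitted noise level is kept as an unknown and bounded by solving a linear inequality. No comparison between sensitivities and no case analysis is needed. One constant in the original statements has to be corrected, as a counterexample shows. The theorem proved here holds on the same event as the original one, and it gives the original constants whenever the gradient bound of the original proof is valid.

*Keywords*: Instrumental variables, peer effects, networks, group sparsity, sensitivity characteristics, confidence sets.

## 1. Introduction

A panel records $N\ge2$ agents during $T\ge2$ periods. Their outcomes solve the simultaneous equations

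$$y_{i,t}=\alpha_i+\sum_{j\ne i}\beta_{i,j}y_{j,t}+\sum_{j\ne i}\gamma_{i,j}z_{j,t}+\theta^\top x_{i,t}+\delta^\top v_t+\epsilon_{i,t},\tag{1.1}$$

where $\theta\in\mathbb R^p$ and $\delta\in\mathbb R^q$. The variables $z,x,v$ are exogenous, and further instruments $\widetilde z_{i,t}$ may be available. The matrices $\beta=(\beta_{i,j})$ and $\gamma=(\gamma_{i,j})$ have zero diagonal and a common unknown support $J$, the network. A parameter is called *admissible* if, in each of the two matrices, the rows have equal sums and the nonzero entries have equal signs. The row sums $\overline\beta$ and $\overline\gamma$ are the social effects.

Gautier (2015), cited below as [G], estimates (1.1) by a convex program, the *N-STIV* estimator. His main result is the error bound of his Theorem 6.1, which he turns into rates of convergence (Theorem 4.1) and computable confidence bounds (Theorem 4.4). The proof imports a subgradient bound from another paper and solves two separate inequalities for the error. The resulting constants depend on $J$. They are then compared with computable ones in his Propositions 4.1 and 4.2, each of which has four items and a proof in four cases.

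Theorem 3.1 below contains all these bounds in one formula, and its proof takes less than a page. The saving comes from keeping the scalar $d=\sigma-\widehat\sigma$, the gap between the two noise levels, which [G] eliminates at the start. This scalar satisfies a linear inequality whose solution puts the estimation error directly in the computable cone. The two propositions are therefore not needed. A single bound on $\sigma+\widehat\sigma$ then gives every conclusion.

The three theorems of [G] cannot be proved exactly as printed, because they are false in that form (Proposition 3.2). Inequality (6.11) of [G] treats a certain ratio $\rho$ as if it were at most 1. For a single equation such a ratio is a correlation. Here the residual of one agent is normalized by a standard deviation pooled over all agents, and $\rho$ can be of order $\sqrt N$. Theorem 3.1 is therefore stated for any $a\ge\rho$, and $a=1$ gives the printed bounds. The note does not revisit the bootstrap approximation, the thresholding step or the linear programming variant of [G].

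The tools come from earlier work. The cone inequality is that of Candès and Tao (2007) and Bickel, Ritov and Tsybakov (2009). Linearizing the residual norm at the true parameter is the device of Belloni, Chernozhukov and Wang (2011), used for groups by Bunea, Lederer and She (2014). Sensitivities, sparsity certificates and the absorption of the unknown noise level are due to Gautier and Tsybakov (2011, 2013), who also normalize by the sup-norm to obtain computable bounds. Sensitivities for general homogeneous losses appear in Gautier, Rose and Tsybakov (2018). What is added here is the shorter route, the correction and the counterexample. The comparison is with the April 2015 text of [G]. I have not seen the appendix of the 2018 paper, nor the joint work of Gautier and Rose on networks that it cites.

## 2. Notations

Let $Y_i,Z_i\in\mathbb R^T$ and the matrices $X_i,V,\widetilde Z_i$ with $T$ rows collect the data, with every column centered over time. Centering removes $\alpha_i$ and gives the same inner products as the Helmert transformation used in [G]. On $\mathbb R^T$ put $\langle w,w'\rangle=w^\top w'/T$ and $\|w\|=\langle w,w\rangle^{1/2}$. The usual $\ell_p$ norms are written $|\cdot|_p$, and $\lambda=T/(T-1)$.

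A bar denotes rescaling, as follows.

- The vectors $Y_j$, $Z_j$ and the columns of $V$ are divided by their norm $\|\cdot\|$.
- Column $k$ of $X_i$ is divided by $(N^{-1}\sum_j\|X_{j,k}\|^2)^{1/2}$.
- The columns of $\widetilde Z_i$ are scaled to Euclidean length $\sqrt{T-1}$.

As in [G], all divisors are assumed nonzero.

Write $\Theta=(B,G,\theta,\delta)$, where $B$ and $G$ list the entries of $\beta$ and $\gamma$ over the set $\mathcal A$ of pairs $(i,j)$ with $i\neq j$. A vector of the same size is split as $h=(h^B,h^G,h^\theta,h^\delta)$. The diagonal matrix $D$ holds, for each coefficient, the reciprocal of the divisor of its regressor. The residuals are

$$R_i(\Theta)=Y_i-\sum_{j\ne i}(\beta_{i,j}Y_j+\gamma_{i,j}Z_j)-X_i\theta-V\delta,\qquad u(\Theta)=\frac{(R_i(\Theta))_{i\le N}}{\sqrt{N(T-1)}}.$$

The sample moments form the vector

$$m(\Theta)=\frac1{T-1}\left(\big(\overline Z_j^\top R_i\big)_{i\ne j},\ \big(\overline{\widetilde Z}{}_i^\top R_i\big)_{i},\ \frac1{\sqrt N}\sum_i\overline X_i^\top R_i,\ \frac1{\sqrt N}\sum_i\overline V^\top R_i\right)\in\mathbb R^L.$$

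This map is affine, so a matrix $\Psi$ is defined by

$$\Psi h=m(\Theta)-m(\Theta+Dh).\tag{2.1}$$

This is the matrix used in (6.9) of [G]. The explicit display for $\Psi$ in [G] misplaces the sum over $i$ in its last two block rows.

Fix $r>0$ and $a\ge0$. For $E\subseteq\mathcal A$ define the seminorms

$$P_E(h)=\sum_{k\in E}\sqrt{(h^B_k)^2+r^2(h^G_k)^2},\qquad P=P_{\mathcal A},$$

$$M_E(h)=\max\big\{|h^B_E|_\infty,\ r|h^G_E|_\infty,\ r|h^\theta|_\infty,\ r|h^\delta|_\infty\big\},$$

$$\ell(h)=\frac{a|h^B|_1+r|h^G|_1}{N}+\frac{r\,(|h^\theta|_1+|h^\delta|_1)}{\sqrt N}.$$

By convention $\inf\emptyset=\infty$ and $1/\infty=0$, and an upper bound with a zero denominator is $+\infty$.

## 3. Bounds for the convex program

### 3.1. Estimator

**Definition 3.1** ([G], Definition 4.1). *For $c>0$, an N-STIV estimator $(\widehat\Theta,\widehat\sigma)$ minimizes $P(D^{-1}\Theta')+c\sigma'$ over admissible $\Theta'$ and $\sigma'>0$, subject to*

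$$|m(\Theta')|_\infty\le r\sigma',\qquad |u(\Theta')|_2\le\sigma'.$$

From now on $\Theta$ is an admissible parameter with network $J$, and

$$\sigma=|u(\Theta)|_2,\qquad \Delta=D^{-1}(\widehat\Theta-\Theta),\qquad \mathcal G(\Theta)=\{|m(\Theta)|_\infty\le r\sigma\}.$$

Thus $\sigma^2$ is the quantity $\widehat Q(\Theta)$ of [G], and $\mathcal G(\Theta)$ is his event (4.13). The ratio mentioned in the introduction is

$$\rho=\max_{i\ne j}\frac{|\overline Y_j^\top R_i(\Theta)|}{(T-1)\,\sigma},\tag{3.1}$$

with $\rho=0$ if $\sigma=0$.

### 3.2. Sensitivity characteristics

The sensitivity of a seminorm $\varphi$ on a cone $C$ is

$$\kappa(\varphi,C)=\inf\{|\Psi h|_\infty:\ h\in C,\ \varphi(h)=1\}.$$

By homogeneity,

$$\varphi(h)\le|\Psi h|_\infty/\kappa(\varphi,C)\qquad\text{for all }h\in C.\tag{3.2}$$

Let $H$ be the linear space of vectors $h$ such that each of the matrices $(Dh)^B$ and $(Dh)^G$ has equal row sums. Let $\varphi_{\rm end}(h)$ and $\varphi_{\rm ex}(h)$ be the absolute values of these two sums, and let $\varphi_k(h)=|h_k|$. Then $\Delta\in H$, and

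$$D_{k,k}\,\varphi_k(\Delta)=|\widehat\Theta_k-\Theta_k|,\qquad\varphi_{\rm end}(\Delta)=|\widehat{\overline\beta}-\overline\beta|,\qquad\varphi_{\rm ex}(\Delta)=|\widehat{\overline\gamma}-\overline\gamma|.$$

Two cones are used. The first depends on the unknown network:

$$C_J=\{h\in H:\ P_{J^c}(h)\le P_J(h)+c\,\ell(h)\}.$$

The second depends only on a set $E\subseteq\mathcal A$ and a number $s$. For $b=\sqrt{1+a^2}$ and $c<N/b$, put

$$K=\frac{2\sqrt2\,bs+(p+q)\sqrt N}{N-bc},$$

$$C(E,s)=\big\{h\in H:\ P(h)\le(2\sqrt2s+cK)M_E(h),\ \ P_{E^c}(h)\le(\sqrt2s+cK)M_E(h)\big\}.$$

### 3.3. Rates of convergence and confidence sets

**Theorem 3.1.** *Let $\Theta$ be admissible and let $a\ge\rho$. On $\mathcal G(\Theta)$, every N-STIV estimator satisfies, for every seminorm $\varphi$ on $H$,*

$$\sigma+\widehat\sigma\le2\nu\left(1-\frac r{\kappa(f,C)}\right)_+^{-1},\qquad \varphi(\Delta)\le\frac{2r\nu}{\kappa(\varphi,C)}\left(1-\frac r{\kappa(f,C)}\right)_+^{-1},\tag{3.3}$$

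*where $(\nu,f,C)$ is any of the following triples:*

*(i) $(\sigma,\ P_J/c,\ C_J)$;*

*(ii) $(\widehat\sigma,\ \ell,\ C_J)$;*

*(iii) $(\widehat\sigma,\ KM_E,\ C(E,s))$, provided that $E\supseteq J$, $s\ge|J|$ and $c<N/b$.*

**Corollary 3.1.** *In the setting of Theorem 3.1, put $\zeta=r/(c\,\kappa(P_J,C_J))$ and $\tau=(1+\zeta)/(1-\zeta)_+$. Then $\widehat\sigma\le\tau\sigma$.*

*Suppose also that $\sigma\le\sigma_*$, $\tau\le\tau_*<\infty$ and $D_{k,k}^{-1}\ge v_k>0$, and that the sensitivities of $\varphi_k,\varphi_{\rm end},\varphi_{\rm ex}$ on $C_J$ are at least $\kappa_{*k},\kappa_*^{\rm end},\kappa_*^{\rm ex}>0$. Then, with $\omega=\sigma_*(1+\tau_*)r$,*

$$|\widehat\Theta_k-\Theta_k|\le\frac{\omega}{v_k\kappa_{*k}},\qquad|\widehat{\overline\beta}-\overline\beta|\le\frac\omega{\kappa_*^{\rm end}},\qquad|\widehat{\overline\gamma}-\overline\gamma|\le\frac\omega{\kappa_*^{\rm ex}}.$$

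*Moreover $\widehat\Theta_k\ne0$ whenever $v_k\kappa_{*k}|\Theta_k|>\omega$.*

**Remark 3.1.** For $a=1$ these are the statements of [G], with the same constants and over his whole range $0<c<N/\sqrt2$. This remark only translates the notation and is not used in the proof of the theorem.

Each of his four sets $C_{\eta_1,\eta_2}$ equals $H$. Indeed, a matrix with zero diagonal and equal row sums is the difference of two such matrices of a prescribed sign: add a large constant of that sign off the diagonal. Hence $C_J$ is his cone. The sensitivities of $P_J,\ell,\varphi_k,\varphi_{\rm end},\varphi_{\rm ex}$ on it are his $\kappa_{2,1,J},\kappa^\sigma_J,\kappa^*_{k,J},\kappa_J^{\rm end},\kappa_J^{\rm ex}$. So (i) and (ii) are his Theorem 6.1. Corollary 3.1 is his Theorem 4.1, since its additional hypotheses are the inequalities of his Assumption 4.2.

For (iii), note that $1/K=(N-c\sqrt2)/(4s+(p+q)\sqrt N)$ and

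$$\Big(1-\frac{c\sqrt2}N\Big)(2\sqrt2s+cK)=2\sqrt2s+\frac{c(p+q)}{\sqrt N},$$

$$\Big(1-\frac{c\sqrt2}N\Big)(\sqrt2s+cK)=\sqrt2\Big(1+\frac{c\sqrt2}N\Big)s+\frac{c(p+q)}{\sqrt N}.$$

These are the constants in his Propositions 4.2 and 4.1, which correspond to $E=\mathcal A$ and to $s=|E|$ respectively. In the first case the second constraint of $C(E,s)$ is void. In the second case it implies the first constraint. His convex programs compute the sensitivities on $C(E,s)$ by running through the signed coordinates at which $M_E$ can be attained. Thus (iii) with $E=\mathcal A$ is his Theorem 4.4. With $E=\widehat J$ and $s=|\widehat J|$, it gives the bounds of his Theorem 4.3 for any estimated set $\widehat J\supseteq J$.

### 3.4. Choice of $a$

The bounds in (iii) can be computed from the data once $a$ is chosen. The next result says which choices are valid.

**Proposition 3.1.** *(i) For every sample, $\rho\le\sqrt{\lambda N}$.*

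*(ii) Let $\Theta$ generate the data, with i.i.d. centered errors of positive variance and bounded kurtosis. If $N=o(T)$, then $\rho\le1+o_{\mathbb P}(1)$.*

*(iii) Suppose in addition that $N^2=o(T)$, that the array of errors is independent of the exogenous regressors, that $I-\beta$ is invertible, and that $\max_i\sum_k\beta_{k,i}^2\le\Lambda$ for a constant $\Lambda$. Then $\rho\le\sqrt{\Lambda/(1+\Lambda)}+o_{\mathbb P}(1)$.*

So $a=\sqrt{\lambda N}$ is valid on all of $\mathcal G(\Theta)$ with no assumption, and the confidence sets then have coverage at least $\mathbb P(\mathcal G(\Theta))$. Under (ii), any fixed $a>1$ is valid with probability tending to one. Under (iii), so is the value $a=1$ of [G]. Neither $\rho$ nor $\mathcal G(\Theta)$ depends on $c$, so the sets can still be intersected over $c$.

The condition $a\ge\rho$ cannot simply be dropped. To state this, recall the setting of [G]. There $r$ is the $1-\alpha$ quantile of $|m|_\infty$ when the $R_i$ are replaced by independent standard Gaussian vectors. His Assumption 4.1 asks for i.i.d. centered errors with bounded fourth moment, independent of the instruments. It also asks that the rescaled instruments be bounded by some $B_T$, with $B_T^4\log^7(LT)/T$ decaying like a power of $T$. His Assumption 4.2 asks that the additional hypotheses of Corollary 3.1, with $a=1$, hold on an event $\widetilde{\mathcal G}(\Theta)$ of high probability.

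**Proposition 3.2.** *Fix $\alpha\in(0,1)$. Let $n$ be a large power of 2, and take $N=16n$, $T=64n$ and $c=N/2$. There is a model satisfying Assumptions 4.1 and 4.2 of [G], with $\widetilde{\mathcal G}(\Theta)$ the sure event, and a sample of positive probability in $\mathcal G(\Theta)$, with the following properties. N-STIV estimators exist, and all of them satisfy $|\widehat{\overline\beta}-\overline\beta|>1/10$. The upper bounds (4.21), (6.5) and, for $s=1$, (4.39) asserted in [G] for this error tend to 0 as $n\to\infty$.*

## 4. Appendix

**Proof of Theorem 3.1.** Put $d=\sigma-\widehat\sigma$. By (2.1), $\Psi\Delta=m(\Theta)-m(\widehat\Theta)$, so

$$|\Psi\Delta|_\infty\le r(\sigma+\widehat\sigma).\tag{4.1}$$

The pair $(\Theta,\sigma')$ is feasible for every $\sigma'>\sigma$. Optimality therefore gives $P(D^{-1}\widehat\Theta)\le P(D^{-1}\Theta)+cd$. Since $B$ and $G$ vanish outside $J$, the left side is at least $P(D^{-1}\Theta)-P_J(\Delta)+P_{J^c}(\Delta)$. Hence

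$$P_{J^c}(\Delta)\le P_J(\Delta)+cd.\tag{4.2}$$

By the Cauchy–Schwarz inequality, $u(\Theta)^\top u(\widehat\Theta)\le\sigma\widehat\sigma$. Therefore

$$\begin{aligned}\sigma d&\le u(\Theta)^\top\big(u(\Theta)-u(\widehat\Theta)\big)\\&=\frac1{N(T-1)}\sum_iR_i(\Theta)^\top\Big(\sum_{j\ne i}\big(\Delta^B_{i,j}\overline Y_j+\Delta^G_{i,j}\overline Z_j\big)+\overline X_i\Delta^\theta+\overline V\Delta^\delta\Big).\end{aligned}$$

By (3.1), the coefficient of $\Delta^B_{i,j}$ is at most $a\sigma/N$ in absolute value. On $\mathcal G(\Theta)$, that of $\Delta^G_{i,j}$ is at most $r\sigma/N$, and those of $\Delta^\theta_k$ and $\Delta^\delta_k$ are at most $r\sigma/\sqrt N$. Dividing by $\sigma$ gives

$$d\le\ell(\Delta),\tag{4.3}$$

which is trivially true when $\sigma=0$.

Next, each of the three triples satisfies

$$\Delta\in C\qquad\text{and}\qquad\sigma+\widehat\sigma\le2\nu+f(\Delta).\tag{4.4}$$

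To see this, note that $\sigma+\widehat\sigma=2\sigma-d=2\widehat\sigma+d$. Inequalities (4.2) and (4.3) give $\Delta\in C_J$ and $-P_J(\Delta)/c\le d\le\ell(\Delta)$, which settles (i) and (ii).

For (iii), write $M=M_E(\Delta)$. Then $P_J(\Delta)\le\sqrt2sM$, and (4.2) gives

$$P_{E^c}(\Delta)\le\sqrt2sM+cd,\qquad P(\Delta)\le2\sqrt2sM+cd.\tag{4.5}$$

The Cauchy–Schwarz inequality in $\mathbb R^2$ gives $a|\Delta^B|_1+r|\Delta^G|_1\le bP(\Delta)$. By (4.3) and (4.5),

$$Nd\le b\,(2\sqrt2sM+cd)+(p+q)\sqrt N\,M,$$

that is, $d\le KM$. This is the inequality in (4.4), and inserting it in (4.5) gives $\Delta\in C(E,s)$.

Finally, (4.4), (3.2) and (4.1) yield

$$\sigma+\widehat\sigma\le2\nu+\frac{r(\sigma+\widehat\sigma)}{\kappa(f,C)},\qquad\varphi(\Delta)\le\frac{r(\sigma+\widehat\sigma)}{\kappa(\varphi,C)}.$$

If $\kappa(f,C)\le r$, the bounds (3.3) are infinite. Otherwise, solve the first inequality for $\sigma+\widehat\sigma$ and substitute in the second. □

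**Proof of Corollary 3.1.** Use triple (i), together with $\kappa(P_J/c,C_J)=c\,\kappa(P_J,C_J)$ and $2/(1-\zeta)_+=1+\tau$. Under the last condition, $|\widehat\Theta_k-\Theta_k|<|\Theta_k|$. □

The remaining proofs concern only the correction.

**Proof of Proposition 3.1.** With $R_i=R_i(\Theta)$, definition (3.1) reads

$$\rho=\sqrt\lambda\ \frac{\max_{i\ne j}|\langle\overline Y_j,R_i\rangle|}{\big(N^{-1}\sum_k\|R_k\|^2\big)^{1/2}}.\tag{4.6}$$

Since $|\langle\overline Y_j,R_i\rangle|\le\|R_i\|$, item (i) follows.

For (ii) and (iii), scale the errors to have variance one, which does not change $\rho$. The vector $R_i$ is the centered error series of agent $i$. A sample covariance of $T$ i.i.d. pairs with bounded fourth moments has mean squared error $O(1/T)$. By Markov's inequality and a union bound, any $o(T)$ statistics with such a mean squared error are uniformly consistent. Hence $\max_i|\|R_i\|^2-1|=o_{\mathbb P}(1)$, which proves (ii).

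For (iii), fix $j$ and let $w$ be row $j$ of $(I-\beta)^{-1}$, scaled so that $|w|_2=1$. Then $Y_j$ is a positive multiple of $F+\xi$, where $\xi=\sum_kw_kR_k$ and the centered vector $F$ depends only on the exogenous regressors. For $i\ne j$, coordinate $i$ of $w(I-\beta)$ vanishes, so $w_i=\sum_{k\ne i}w_k\beta_{k,i}$. Hence $w_i^2\le\Lambda(1-w_i^2)$, that is, $w_i^2\le\Lambda/(1+\Lambda)$.

The variable $\sum_kw_k\epsilon_{k,t}$ has variance one, covariance $w_i$ with $\epsilon_{i,t}$, and fourth moment at most $\mathbb E[\epsilon_{1,1}^4]+3$. Given the regressors, $\langle F,R_i\rangle$ and $\langle F,\xi\rangle$ have mean zero and variance $\|F\|^2/T$. Only $O(N^2)=o(T)$ statistics are involved, so uniformly in $i\ne j$,

$$|\langle F+\xi,R_i\rangle|\le|w_i|+o_{\mathbb P}(1)(1+\|F\|),\qquad\|F+\xi\|^2=(1+o_{\mathbb P}(1))(1+\|F\|^2).$$

Substituting in (4.6) proves (iii). □

**Proof of Proposition 3.2.** Throughout, $a=1$ and $n$ is large.

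*The model.* Take $2N+2$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $T$, and call them $Z_1,\dots,Z_N,W_1,\dots,W_N,V,e$. They have entries $\pm1$, are centered, and are orthonormal for $\langle\cdot,\cdot\rangle$. Set

$$X_i=(Z_i,W_i),\quad\widetilde Z_i=(W_j)_{j\ne i},\quad B=G=0,\quad\theta=(0,1)^\top,\quad\delta=0,\quad\alpha_i=0.$$

Let the errors be i.i.d. uniform on $\{-20,0,20\}$. Assumption 4.1 of [G] holds with $B_T=1$ and $L=2N(N-1)+3$. The number $r$ is a fixed quantile of the largest absolute value of $L$ centered Gaussian variables with variances of order $1/T$. So $1/r=O(\sqrt n)$ and $r=O(\sqrt{\log n/n})$. In particular $r\le1$.

*The bounds (4.21) and (6.5).* This step holds for every sample. A value of $y_{j,t}$ at a date where $W_j$ equals $1$ differs by at least 2 from a value at a date where $W_j$ equals $-1$. Pairing such dates gives $\|Y_j\|\ge1$. Consequently

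$$h\in H,\ \ \varphi_{\rm end}(h)=1\quad\Longrightarrow\quad P(h)\ge|h^B|_1\ge N.\tag{4.7}$$

Here $J=\emptyset$. Let $h\in C_\emptyset$ and $g=\max\{|h^\theta|_\infty,|h^\delta|\}$. The cone condition gives $P(h)\le P(h)/\sqrt2+\frac32r\sqrt Ng$, so $P(h)\le6r\sqrt Ng$. The last three coordinates of $\Psi h/\lambda$ differ from those of $\sqrt N(h^\theta,h^\delta)$ by at most $|h^B|_1/\sqrt N\le6rg$. Therefore

$$|\Psi h|_\infty\ge(\sqrt N-6r)g\ge\frac{\sqrt Ng}2\ge\frac{P(h)}{12r}.$$

All the sensitivities on $C_\emptyset$ thus have positive deterministic lower bounds, and by (4.7) one can take $\kappa_*^{\rm end}=N/(12r)$. Assumption 4.2 of [G] holds on the sure event with $v_k=1$, $\sigma_*=20\sqrt\lambda$ and $\tau_*=1$, the last because $\kappa(P_\emptyset,C_\emptyset)=\infty$. The bounds (4.21) and (6.5) are at most $480\sqrt\lambda\,r^2/N$, which tends to 0.

*The sample.* Let the error series equal $20e$ for $i\le n$ and $0$ for $i>n$. This outcome has positive probability. It gives $m(\Theta)=0$, so it lies in $\mathcal G(\Theta)$.

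Split the agents into the groups $\{1,\dots,n\}$ and $\{n+1,\dots,N\}$. Define $\Theta'$ by changing only $\beta$: each agent puts equal weights, with sum one, on the other members of the same group. Then $\Theta'$ is admissible, and $-R_i(\Theta')$ is an average of at least $n-1$ vectors $W_j$ with $j\ne i$. Hence $\Theta'$ is feasible with

$$\sigma'=\sqrt\lambda\,\max\Big\{\frac1{\sqrt{n-1}},\frac1{r(n-1)}\Big\}=o(1).$$

Its objective value is $(\sqrt{401}+15)n+8n\sigma'<36n$.

A minimizer exists. Indeed, if $\sigma'=0$ is allowed, the feasible sublevel sets are compact, because $Z_i,W_i,V$ are linearly independent. The value $\sigma'=0$ is not feasible: a zero residual for agent 1 forces $\beta'_{1,j}=0$ through its $W_j$ components, and its $e$ component is then 20.

Every minimizer has $8n\widehat\sigma<36n$, so $\widehat\sigma<9/2$. Suppose that $|\widehat{\overline\beta}|\le1/10$. Since the $\widehat\beta_{i,j}$ have a common sign,

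$$\langle R_i(\widehat\Theta),e\rangle=20\Big(1-\sum_{j\le n,\ j\ne i}\widehat\beta_{i,j}\Big)\ge18\qquad\text{for }i\le n.$$

Then $\widehat\sigma\ge18\sqrt{n/N}=9/2$, a contradiction. As $\overline\beta=0$, the error exceeds $1/10$.

*The bound (4.39).* In this sample the coordinates of $\Psi h$ are

$$\lambda h^G_{i,j},\qquad\sqrt\lambda\,h^B_{i,j}/\|Y_j\|,\qquad\lambda\sqrt N\,h^\theta,\qquad\lambda\sqrt N\,h^\delta.$$

Since $\|Y_j\|\le21$, one has $|\Psi h|_\infty\ge M_{\mathcal A}(h)/21$ for all $h$. For $s=1$, $K=O(N^{-1/2})$. Using (4.7) for the second inequality,

$$\kappa\big(KM_{\mathcal A},C(\mathcal A,1)\big)\ge\frac1{21K}\to\infty,\qquad\kappa\big(\varphi_{\rm end},C(\mathcal A,1)\big)\ge\frac N{21(2\sqrt2+cK)}\to\infty.$$

Because $\widehat\sigma<9/2$, the bound (4.39) also tends to 0. □
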